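# Oracle Rates for Negative Control Treatment Effects: Kernels, Chaining, and an Unknown First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negative controls identify dose response curves and heterogeneous effects through an ill posed inverse problem whose operator must be learned. Existing uniform guarantees for kernel estimators of these effects bound the sup norm by the RKHS norm. I propose an estimator that chains together debiased ridge estimates, with a different penalty at each resolution. Fix any kernels and any distribution of treatments, covariates, and negative controls with a smooth first stage. The estimator's sup norm error is within a logarithmic factor of the minimax error of an oracle who knows that distribution, plus the error in estimating the reweighting distribution. For Euclidean treatments, the rate $m^{-\frac12\frac{c-1}{c+1/b}}$ of Singh (2020) improves to $m^{-\frac12\frac{c-1}{c}}$, which is sharp. For infinite dimensional treatments, the sharp rate has a phase transition in the entropy of the treatment space. The required first stage sample size falls from at least $m^{10/3}$ to less than $m^2$, and often to $m$.

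## 1 Introduction

Suppose that an unobserved confounder $U$ affects both a treatment $D$ and an outcome $Y$. Covariates $X$ cannot remove the resulting bias, but a negative control treatment $Z$ and a negative control outcome $W$ can. Each treatment effect is then an average of a *confounding bridge* $h_0$, which solves
$$\mathbb E[Y\mid D,X,Z]=\mathbb E[h_0(D,X,W)\mid D,X,Z].\tag{1}$$

Singh (2020, Theorems 3 and 4) estimates $h_0$ and four treatment effects in a reproducing kernel Hilbert space (RKHS), from $n$ first stage observations and $m$ outcome observations. The leading term of the sup norm rate, and the sample size at which it is obtained, are
$$m^{-\frac12\frac{c-1}{c+1/b}},\qquad n=m^{\frac{c+3}{c+1/b}\cdot\frac{c_0+1/b_0}{c_0-1}}\ \ge m^{10/3}.\tag{2}$$
Here $(c,c_0)$ measure smoothness and $(b,b_0)$ measure spectral decay.

The rate in (2) is the cost of learning all of $h_0$ in RKHS norm. In that paper's application, however, the target is birth weight as a function of one number, cigarettes per day, while $h_0$ also depends on many covariates. The curve should be easier to learn than the bridge. How much easier should depend on how informative the negative controls are about it. I determine the answer up to a logarithmic factor, design by design.

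**Conceptual.** I compare the analyst to an oracle who knows the entire law of $(U,D,X,Z,W)$. Matching the oracle at every design is a stronger requirement than matching a worst case rate.

**Algorithmic.** I write each target as a telescoping sum over nets of increasing size, and estimate each increment with its own ridge penalty. An iteration over fresh folds removes the bias due to the estimated first stage.

**Statistical.** Theorem 1 is the oracle inequality. It requires no link condition, no secondary bridge, and no assumption on $b$. Theorem 2 gives explicit rates for the bridge and all four effects. They are polynomially faster than (2) under any polynomial entropy bound, and Proposition 1 shows that the leading exponent is sharp. Theorem 3 removes the need to know any smoothness parameter when $n\ge m^2$.

Section 2 reviews related work. Sections 3, 4, and 5 present the learning problem, the algorithm, and the guarantees. Section 6 concludes. Proofs are in the appendices.

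## 2 Related work

The identification strategy is due to Miao, Geng, and Tchetgen Tchetgen (2018). Kernel estimators were developed by Singh (2020) and Mastouri et al. (2021), building on Singh, Sahani, and Gretton (2019). Bozkurt et al. (2025a,b) add treatment bridge and doubly robust estimators, and Lob, Singh, and Vijaykumar (2025) construct bands for kernel instrumental variable regression. The uniform statements in this line of work pass through the RKHS norm. In that norm the exponent in (2) cannot be improved, even without confounding (Fischer and Steinwart, 2020).

Other work obtains rates under link conditions. Meunier et al. (2024) prove minimax $\mathbb L_2$ rates and ask whether a first stage sample of proportional size can suffice. Baquet and Van Bever (2026) treat interpolation norms; in their bounds the first stage dominates under a proportional split. Shen et al. (2025) allow observed covariates, with a gap between their upper and lower $\mathbb L_2$ bounds. Chen and Christensen (2018) obtain optimal sup norm rates for series estimators over Euclidean Hölder classes. Ham, Wu, and Cui (2026) give uniform inference for a scalar dose when a secondary bridge exists. To my knowledge, a sup norm guarantee that matches the oracle at each design has not been available in this setting.

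Several ideas below are borrowed.

- For one linear functional and a known operator, the minimax risk is a modulus of continuity (Donoho, 1994). This is the origin of the exponent $(c-1)/(2c)$. Mou et al. (2023) develop an instance optimal RKHS version without unobserved confounding.
- Kim and Wang (2026) show, also without unobserved confounding, that a dose response can be easier to learn than the underlying regression. Corollary 1 is in the same spirit.
- Bartl and Mendelson (2025) use chaining to construct an estimator, applying a scalar procedure to each link.
- Using a fitted first stage only as an instrument is familiar from split sample estimation (Angrist and Krueger, 1995). Iterating on fresh folds resembles the golfing scheme of Gross (2011).
- My lower bound for the oracle combines Fano's inequality with a pigeonhole argument from the duality theory of entropy numbers (Tomczak-Jaegermann, 1987).

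The main new step is to attain the oracle's error with an *estimated* operator, simultaneously over the links of a chain.

## 3 Learning problem

### 3.1 Treatment effects

Write $S=(D,X,Z)$. Each observed variable has a kernel with feature map $\phi$, and $\phi(S)=\phi(D)\otimes\phi(X)\otimes\phi(Z)$. Let $\mathcal H=\mathcal H_{\mathcal D}\otimes\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal W}$ and
$$\Phi=\phi(D)\otimes\phi(X)\otimes\phi(W),\qquad \mu(S)=\mathbb E[\Phi\mid S]=\phi(D)\otimes\phi(X)\otimes\mu_w(S),$$
where $\mu_w(S)=\mathbb E[\phi(W)\mid S]$. As an operator, $a\otimes a'$ maps $v$ to $a\langle a',v\rangle$. Set $T=\mathbb E[\mu(S)\otimes\mu(S)]$. For heterogeneous effects, a covariate of interest $V$ is appended to $S$ and $\Phi$.

**Assumption 1** (Identification). Assumptions 1–3 of Singh (2020) hold. In brief, $Y=Y^{(D)}$, the variables $(Y^{(d)},W)$ are independent of $(D,Z)$ given $(U,X)$, overlap and completeness hold, and an alternative population $\tilde{\mathbb P}$ differs only in the law of $S$. Moreover, (1) has a solution $h_0\in\mathcal H$.

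**Assumption 2** (Regularity). The spaces are Polish, the kernels are continuous and bounded, and $Y$ is bounded. I rescale so that the kernels and $|Y|$ are at most one.

Let $\mu_{xw}$, $\tilde\mu_{xw}$, $\mu_{xw}(d)$, and $\mu_{xw}(v)$ be the means of $\phi(X)\otimes\phi(W)$ under $\mathbb P$, under $\tilde{\mathbb P}$, given $D=d$, and given $V=v$.

**Lemma 1** (Singh, 2020, Theorems 1 and 2). Under Assumptions 1 and 2, each target below has the form $\theta_0(t)=\langle h_0,\psi_t\rangle$.

| Target | Representer $\psi_t$ |
|---|---|
| Bridge $h_0(d,x,w)$ | $\phi(d)\otimes\phi(x)\otimes\phi(w)$ |
| $\theta_0^{ATE}(d)=\mathbb E[Y^{(d)}]$ | $\phi(d)\otimes\mu_{xw}$ |
| $\theta_0^{DS}(d)=\mathbb E_{\tilde{\mathbb P}}[Y^{(d)}]$ | $\phi(d)\otimes\tilde\mu_{xw}$ |
| $\theta_0^{ATT}(d,d')=\mathbb E[Y^{(d')}\mid D=d]$ | $\phi(d')\otimes\mu_{xw}(d)$ |
| $\theta_0^{CATE}(d,v)=\mathbb E[Y^{(d)}\mid V=v]$ | $\phi(d)\otimes\phi(v)\otimes\mu_{xw}(v)$ |

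My upper bounds use Assumption 1 only through (1) and this representation.

The analyst has independent i.i.d. samples: $n$ draws of $(S,W)$, $m$ draws of $(S,Y)$, and, for $\theta_0^{DS}$, $\tilde n$ draws of $(X,W)$ from $\tilde{\mathbb P}$. A single sample containing all variables can be split in two.

### 3.2 Smoothness

The next two assumptions are also those of Singh (2020). Let $\eta_j(\cdot)$ denote the $j$-th largest eigenvalue. Let $T_0,T_1,T_2$ be the uncentered covariance operators of $\phi(S),\phi(D),\phi(V)$.

**Assumption 3** (Conditional mean embeddings). $\mu_w(s)=G_0T_0^{(c_0-1)/2}\phi(s)$ for a Hilbert–Schmidt operator $G_0$ and some $c_0\in(1,2]$. Also $\eta_j(T_0)\le Cj^{-b_0}$ for some $b_0\in[1,\infty)$. For $\theta_0^{ATT}$, the same holds for $\mu_{xw}(d)$ with $(G_1,T_1,c_1,b_1)$. For $\theta_0^{CATE}$, it holds for $\mu_{xw}(v)$ with $(G_2,T_2,c_2,b_2)$.

Fix $c\in(1,2]$ and $R>0$. For $\sigma\ge0$, define
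$$K_\sigma=\{(T+\sigma)^{(c-1)/2}g:\ \|g\|\le R\},\qquad\text{so that } K_0\subset K_\sigma .$$

**Assumption 4** (Confounding bridge). $h_0\in K_0$.

### 3.3 Oracle benchmark

The *design* consists of the kernels and the law of $(U,S,W)$ in each population. It determines $T$ and the representers. Let $\mathcal P_\sigma$ be the set of pairs $(\mathbb P,h)$ that have the given design and satisfy Assumptions 1 and 2 with bridge $h\in K_\sigma$.

**Definition 1** (Oracle error). $\mathfrak R_m(\sigma)$ is the infimum of the numbers $r$ for which some estimator $\check\theta$ satisfies
$$\sup_{(\mathbb P,h)\in\mathcal P_\sigma}\mathbb P\Big(\sup_t|\check\theta(t)-\langle h,\psi_t\rangle|>r\Big)\le\tfrac14 .$$
The estimator may use the $m$ draws of $(S,Y)$, the design, and $(c,R,\sigma)$.

## 4 Algorithm

### 4.1 Multiscale construction

A small ridge penalty suits the estimation of one functional. A larger penalty is needed to control many functionals at once. A chain contains a few long links and many short ones, so I let the penalty grow along the chain.

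I allow $Y$ to take values in the unit ball of a separable Hilbert space. Then $h_0$ is a bounded operator with $\mathbb E[Y\mid S]=h_0\mu(S)$, and for scalar $Y$ I write $h_0v=\langle h_0,v\rangle$. This lets the same procedure estimate conditional mean embeddings.

**Algorithm 1** (Chained ridge estimation). The inputs are:

- an integer $N$, an exponent $c$, and a base penalty $\tau\in[N^{-1/c},1]$;
- a pilot $\hat\mu$ with $\sup_s\|\hat\mu(s)\|\le1$, and a bounded family of pilot representers $\hat\psi_t$;
- a sample of $(S,\Phi)$ and a sample of $(S,Y)$, each of size at least $N/5$, independent of each other and of the pilots.

Let $J=\lceil\log_2N\rceil$, $\xi_k=2^{k/c}\tau$, and $p_k=N\xi_k^c$. Let $L\le J$ be the first $k\ge0$ with $\xi_k\ge1$.

1. *Moments.* From the first sample take disjoint folds $I_0,\dots,I_J$, with $|I_0|=\lfloor N/20\rfloor$ and $|I_j|=\lfloor N/(20j^2)\rfloor$ for $j\ge1$. Let $\hat T$ be the average of $\hat\mu(S)\otimes\hat\mu(S)$ over $I_0$. Let $\hat M_j$ be the average of $\Phi\otimes\hat\mu(S)$ over $I_j$. Let $\hat\gamma$ be the average of $Y\otimes\hat\mu(S)$ over the second sample.

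2. *Debiasing.* For each $k=1,\dots,L$, start from $h=0$. For $j=J,J-1,\dots,1$, update
$$h\leftarrow h+\{\hat\gamma-h(\hat M_j+\xi_k)\}(\hat T+\xi_k)^{-1}.\tag{3}$$
Call the result $\hat h_k$.

3. *Nets.* Let $\hat A=\hat T+\tau$ and $\hat Q_k=\hat A^{c-1}(1+\xi_k^{-c}\hat A^c)^{-1}$. At level $k$, measure distance in the norm $\|\hat Q_k^{1/2}\cdot\|$. Set $F_0=\{0\}$. For $k\ge1$, build $F_k\subset\{\hat\psi_t\}$ greedily: each new point is at least half as far from the earlier points as the supremum of that distance. Stop at $\lfloor2^{p_k}\rfloor$ points, or when none remain. Let $\pi_k(t)$ be a point of $F_k$ nearest to $\hat\psi_t$, and let $\hat r_k$ be the supremum over $t$ of their distance.

4. *Chaining.* Return
$$\hat\theta(t)=\sum_{k=1}^L\hat h_k\{\pi_k(t)-\pi_{k-1}(t)\},\qquad \hat\Gamma=\sum_{k=0}^L\hat r_k .$$

The first pass through (3) is a two stage ridge estimate. Later passes use $\hat\mu$ only as an instrument for the observed features $\Phi$.

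Every iterate is a linear combination of the functionals $\langle\hat\mu(S_i),\cdot\rangle$, and $\hat Q_k$ is a scalar on the kernel of $\hat T$. All steps therefore reduce to operations on kernel matrices. With $G$ evaluation points, the links vanish after about $\log_2\log_2G$ levels. For infinite dimensional index sets, the nets can be exponentially large.

### 4.2 Summary

**Algorithm 2** (End-to-end). Split the first stage sample in half. Steps 1 and 2 use the first half.

1. Estimate $\mu_w$ by kernel ridge regression of $\phi(W)$ on $\phi(S)$ with penalty $\lambda$, and project its values onto the unit ball. Set $\hat\mu(s)=\phi(d)\otimes\phi(x)\otimes\hat\mu_w(s)$.
2. Estimate $\mu_{xw}$ by a sample average, and $\tilde\mu_{xw}$ by the average of the $\tilde n$ draws. Estimate $\mu_{xw}(d)$ by Algorithm 1, using two quarters of the first stage sample, with
$$\Phi=\hat\mu=\phi(D),\quad Y=\phi(X)\otimes\phi(W),\quad\hat\psi_d=\phi(d),\quad (N,c,\tau)=(n,c_1,n^{-1/c_1}).$$
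Estimate $\mu_{xw}(v)$ likewise. Substitute into Lemma 1 to obtain $\hat\psi_t$.
3. Run Algorithm 1 with $N=\min(n,m)$ on the second half and the outcome sample.

Write $\varepsilon=\sup_t\|\hat\psi_t-\psi_t\|$ for the error in the reweighting step.

## 5 Consistency

### 5.1 Oracle inequality

The sample size requirement, as $m\to\infty$, is
$$n\ge m,\qquad n\big/m^{\frac1c\left(1+\frac1{b_0c_0}\right)}\to\infty.\tag{4}$$
The exponent is always below two. Equal sample sizes suffice when $c>1+1/(b_0c_0)$, and in particular whenever $c=2$.

**Theorem 1** (Oracle rate at every design). Suppose Assumptions 1–3 and (4) hold. Set $\lambda=n^{-1/(c_0+1/b_0)}$ and $\tau=m^{-1/c}$. Consider any target in Lemma 1 whose representers are not all zero.

1. Uniformly over $\mathcal P_\tau$, and in particular under Assumption 4,
$$\|\hat\theta-\theta_0\|_\infty=O_p\big(\mathfrak R_m(\tau)\log m+\varepsilon\big).$$
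2. Suppose that $\psi_t\perp\ker T$ for all $t$, and that $\mathfrak R_m(0)=O(m^{-\rho})$ for some $\rho>0$. Then under Assumption 4,
$$\|\hat\theta-\theta_0\|_\infty=O_p\big(m^{-\rho}\log m+\varepsilon\big).$$

The term $\varepsilon$ can be deleted for the bridge, for $\theta_0^{ATE}$, and for $\theta_0^{DS}$ when $\tilde n\ge m$.

See Appendix C for the proof and Appendix B for a finite sample bound. Part 1 compares the estimator and the oracle over the same class $K_\tau$, which slightly enlarges the usual source class. Part 2 returns to the usual class: the estimator attains, up to a logarithm, every polynomial rate that the oracle can attain. Its orthogonality condition is identification. It says that all almost sure solutions of (1) in $\mathcal H$ give the same target.

### 5.2 Treatment effects

Say that a bounded set has *entropy exponent* $\beta\ge0$ if, for every $p\ge1$, it is covered by at most $2^p$ balls of radius $Cp^{-\beta}$.

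- Every bounded set has exponent $0$.
- For a bounded Euclidean treatment with a Gaussian or Matérn kernel, $\{\phi(d)\}$ has every exponent.
- For a treatment that is a curve in a Sobolev ball of order $\beta$ on $[0,1]$, with a Gaussian kernel of the $\mathbb L_2$ distance, $\{\phi(d)\}$ has exponent $\beta$.

Define
$$r_N(c,b,\beta)=\begin{cases}N^{-\frac{c-1}{2c}}&\text{if }\beta>\frac{c-1}{2c},\\[3pt] N^{-\frac{c-1}{2c}}\log N&\text{if }\beta=\frac{c-1}{2c},\\[3pt] N^{-\frac12\frac{c-1+2\beta/b}{c+1/b}}&\text{if }\beta<\frac{c-1}{2c}.\end{cases}$$

**Theorem 2** (Explicit rates). Suppose Assumptions 1–4 and (4) hold, and $\eta_j(T)\le Cj^{-b}$ for some $b\in[1,\infty)$. Suppose $\{\phi(d)\}$ has entropy exponent $\beta$; for $\theta_0^{CATE}$, suppose $\{\phi(v)\}$ does too. Tune as in Theorem 1 and let $r=r_m(c,b,\beta)$. Then

1. $\|\hat\theta^{ATE}-\theta_0^{ATE}\|_\infty=O_p(r)$;
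2. $\|\hat\theta^{DS}-\theta_0^{DS}\|_\infty=O_p(r+\tilde n^{-1/2})$;
3. $\|\hat\theta^{ATT}-\theta_0^{ATT}\|_\infty=O_p\big(r+r_n(c_1,b_1,\beta)\big)$;
4. $\|\hat\theta^{CATE}-\theta_0^{CATE}\|_\infty=O_p\big(r+r_n(c_2,b_2,\beta)\big)$.

If $\{\phi(x)\}$ and $\{\phi(w)\}$ also have exponent $\beta$, the bridge has sup norm error $O_p(r)$.

Without (4), let $N=\min(n,m)\to\infty$ and set $\tau=\max\{N^{-1/c},\,n^{-c_0/(c_0+1/b_0)}\log n\}$. The same conclusions hold with
$$r=r_N(c,b,\beta)+n^{-\frac{c-1}{2}\frac{c_0}{c_0+1/b_0}}\log^2n.\tag{5}$$

See Appendix D for the proof. The case $\beta=0$ adds no assumption, and it recovers all the rates of Singh (2020, Theorem 4) with a far smaller first stage sample. Any $\beta>0$ strictly improves both the bridge term and the conditional embedding terms. The four treatment effects need no entropy condition on $X$, $Z$, or $W$.

For example, take a Euclidean treatment and $c=c_0=b=b_0=2$. The earlier rate is $m^{-1/5}$ with $n=m^5$, or $m^{-1/25}$ with $n=m$ (Singh, 2020, Corollary 1). Theorem 2 gives $m^{-1/4}$ with $n=m$.

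**Proposition 1** (Sharpness). The following examples satisfy the model assumptions of Theorem 2, with constants that do not depend on the sample sizes.

1. There are designs, indexed by $m$, with binary $(U,D,Z,W)$ for which $\theta_0^{ATE}$ has $\mathfrak R_m(0)\gtrsim m^{-(c-1)/(2c)}$.
2. For each $b>1$ and $0\le\beta<(c-1)/(2c)$, there is a fixed design with $b_0=b$ for which $\theta_0^{ATE}$ has $\mathfrak R_m(0)\gtrsim r_m(c,b,\beta)$.
3. For $n\ge m$, there are pairs of finitely supported laws such that every estimator of $\theta_0^{ATT}$ has sup norm error $\gtrsim n^{-(c_1-1)/(2c_1)}$, with probability above $1/4$, under one of the two. The same holds for $\theta_0^{CATE}$ with $c_2$.

These examples are unfavorable. When the negative controls are informative, the same estimator with the same tuning does much better.

**Corollary 1** (Informative negative controls). Suppose Assumptions 1–4 and (4) hold, and tune as in Theorem 1. Suppose further that:

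- $\mathcal H_{\mathcal D}$ is equivalent to the Sobolev space of order $\kappa>\ell/2$ on $[0,1]^\ell$;
- the treatment density $f(d)$ is bounded away from zero, and $f(d\mid x,w)>0$;
- some $\omega_0$ satisfies $\mathbb E[\omega_0(S)\mid D,X,W]=f(D)/f(D\mid X,W)$ and $\mathbb E[\omega_0(S)^2\mid D]\le C$.

Then
$$\|\hat\theta^{ATE}-\theta_0^{ATE}\|_\infty=O_p\Big(\{(\log m)/m\}^{\frac12-\frac{\ell}{4\kappa c}}\Big).$$

This exponent exceeds $1/4$ and approaches $1/2$ for smooth kernels, whereas the exponent in (2) is always below $1/4$. The secondary bridge $\omega_0$ is not estimated, and the analyst need not know that it exists.

### 5.3 Tuning

Algorithm 1 does not use $R$, $b$, or $\beta$. The method of Lepski (1991) also removes $c$. Define the grid
$$\mathcal G=\{1+(\log N)^{-1/4}+i/\log N:\ i=0,1,\dots\}\cap(1,2].$$
For $c'\in\mathcal G$, let $(\hat\theta_{c'},\hat\Gamma_{c'})$ be the output of Algorithm 1 with exponent $c'$ and $\tau=N^{-1/c'}$. Set $w_{c'}=\log^2N\cdot\max_{c''\ge c'}\hat\Gamma_{c''}$. Select the largest $\hat c\in\mathcal G$ such that $\|\hat\theta_{\hat c}-\hat\theta_{c'}\|_\infty\le2w_{c'}$ for all grid points $c'\le\hat c$.

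**Theorem 3** (Unknown smoothness). Suppose Assumptions 1–4 hold, $n\ge m^2$, and $\lambda=n^{-1/2}$. Then $\hat\theta_{\hat c}$ satisfies the bounds of Theorem 1 multiplied by $\log^2m$. Selecting $c_1$ and $c_2$ by the same rule multiplies the bounds on the conditional embeddings by $\log^2n$.

See Appendix E for the proof. The condition $n\ge m^2$ holds throughout the regime (2).

## 6 Conclusion

Under (4), not knowing the first stage costs at most a logarithmic factor in sup norm, whatever the kernels and however weak the negative controls. Each treatment effect can be learned at its own rate, which may be much faster than the rate for the bridge in RKHS norm.

I do not claim that the logarithmic factors, or the second term of (5), are optimal. The oracle comparison concerns the two sample scheme; an oracle who observes $Y$ and $W$ on the same units may do better at some designs.

## Appendix A. Probability lemmas

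In Lemmas 2 and 3 and in Appendix B, $C$ denotes an absolute constant. Elsewhere it may depend on the constants in the assumptions.

**Lemma 2** (Rudelson, 1999; see Oliveira, 2010, for the dimension free form). Let $u_1,\dots,u_{n'}$, $n'\ge2$, be i.i.d. in a separable Hilbert space. Suppose $\|u_i\|^2\le H$ and $\Sigma=\mathbb E[u_i\otimes u_i]$ has norm at most $2$. Then the empirical covariance $\hat\Sigma$ satisfies
$$\mathbb E\|\hat\Sigma-\Sigma\|\le C\big\{(H\log n'/n')^{1/2}+H\log n'/n'\big\}.$$

**Lemma 3** (Maximal inequality). In Lemma 2, suppose $H\log n'\le n'$. Let $(u_i,O_i)$ be i.i.d., with $O_i$ in the unit ball of a separable Hilbert space, and set $\Xi=\frac1{n'}\sum_iO_i\otimes u_i-\mathbb E[O_1\otimes u_1]$. If $p\ge1$ and $F$ consists of at most $4^p$ vectors of norm at most one, then
$$\mathbb E\max_{x\in F}\|\Xi x\|\le C\{\min(p,H)/n'\}^{1/2}.$$

*Proof.* The bound with $H$ follows from $\mathbb E\|\Xi\|_{HS}^2\le H/n'$.

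For the bound with $p$, symmetrize with Rademacher signs $\varsigma_i$ and condition on the data. By the Kahane–Khintchine inequality, the $L^{2p}$ norm of $\|\frac1{n'}\sum_i\varsigma_iO_i\langle u_i,x\rangle\|$ is at most $\sqrt{2p}$ times its $L^2$ norm. Hence it is at most $(2p\|\hat\Sigma\|/n')^{1/2}$. Taking the maximum over $F$ costs a factor $|F|^{1/(2p)}\le2$. Finally, $\mathbb E\|\hat\Sigma\|\le C$ by Lemma 2. ∎

Let $\delta^2=\int\|\hat\mu(s)-\mu(s)\|^2\,\mathrm d\mathbb P(s)$. The following bound is standard.

**Lemma 4** (Pilot). Under Assumptions 2 and 3, if $\lambda\le1$ and $n\lambda/\log n\to\infty$, then $\delta^2=O_p(\lambda^{c_0}+\lambda^{-1/b_0}/n)$.

*Proof.* Let $\Lambda=G_0T_0^{(c_0-1)/2}$, and let $\zeta$ be the sample average of $\{\phi(W)-\mu_w(S)\}\otimes\phi(S)$. The ridge estimate satisfies $\hat\Lambda-\Lambda=(\zeta-\lambda\Lambda)(\hat T_0+\lambda)^{-1}$. By Lemma 2, $\hat T_0+\lambda\succeq(T_0+\lambda)/2$ with probability tending to one. Projection onto the unit ball cannot increase the error, so on this event
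$$\delta\le\|(\hat\Lambda-\Lambda)T_0^{1/2}\|_{HS}\le2\|\zeta(T_0+\lambda)^{-1/2}\|_{HS}+2\lambda^{c_0/2}\|G_0\|_{HS}.$$
The first term has second moment at most $Cn^{-1}\operatorname{tr}\{T_0(T_0+\lambda)^{-1}\}\le Cn^{-1}\lambda^{-1/b_0}$. For $b_0=1$, the last step uses $\operatorname{tr}T_0\le1$. ∎

## Appendix B. Finite sample bound

This appendix analyzes Algorithm 1 with Hilbert valued $Y$, treating the pilots as fixed. Write $\alpha=(c-1)/(2c)\le1/4$.

### B.1 Norms and entropy numbers

Let
$$A=T+\tau,\qquad Q_k=A^{c-1}(1+\xi_k^{-c}A^c)^{-1},\qquad \|v\|_k=\|Q_k^{1/2}v\|.$$
Then $\|A\|\le2$, and by spectral calculus
$$Q_k\preceq A^{c-1},\qquad Q_k\preceq\xi_k^{c-1},\qquad AQ_k\preceq\xi_k^c,\qquad Q_k\preceq2Q_{k-1}.\tag{6}$$
Define $e_0=\sup_t\|\psi_t\|_0$ and
$$e_k=\inf_{F\subset\mathcal H,\ |F|\le2^{p_k}}\ \sup_t\ \min_{f\in F}\|\psi_t-f\|_k\quad(k\ge1),\qquad\Gamma=\sum_{k=0}^Le_k .$$

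### B.2 Main result

**Proposition 2.** There is an absolute constant $C_0$ with the following property. Suppose $N\ge2$, $\delta^2\le\tau/3600$, and $(N\tau)^\alpha\ge C_0J$. Then there is an event $\mathcal E$, determined by $I_0$ and of probability at least $1-CJ^{-3/2}$, on which
$$\hat\Gamma\le C\{\Gamma+\varepsilon/(c-1)\}.$$
If also $\|h_0v\|\le R\|A^{(c-1)/2}v\|$ for all $v$, then on $\mathcal E$
$$\mathbb E\Big[\sup_t\|\hat\theta(t)-h_0\hat\psi_t\|\ \Big|\ I_0\Big]\le C(1+R)\hat\Gamma .$$

*Proof.* The hypothesis implies $N\ge N\tau\ge(C_0J)^4$. For large $C_0$, therefore, $|I_0|\ge N/40$ and $|I_j|\ge N/(40j^2)$. Moreover, every fold and the outcome sample have a size $n'$ with $\log n'\le n'\tau$.

**Step 1: Operator comparisons.** Let $M=\mathbb E[\Phi\otimes\hat\mu(S)]=\mathbb E[\mu(S)\otimes\hat\mu(S)]$. Then $\mathbb E\hat M_j=M$ and $\mathbb E\hat\gamma=h_0M$, whatever the error of the pilot.

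For an operator $G$, write $|G|_A=\|A^{-1/2}GA^{-1/2}\|$. For a unit vector $x$,
$$\mathbb E\langle A^{-1/2}\mu(S),x\rangle^2\le1,\qquad\mathbb E\langle A^{-1/2}\{\hat\mu(S)-\mu(S)\},x\rangle^2\le\delta^2/\tau\le60^{-2}.$$
By Cauchy–Schwarz, $|M-T|_A\le1/60$ and $|\mathbb E\hat T-T|_A\le3/60$. Thus Lemmas 2 and 3 apply to $u=A^{-1/2}\hat\mu(S)$ with $H=1/\tau$.

Let $\mathcal E=\{|\hat T-\mathbb E\hat T|_A\le1/60\}$. By Lemma 2 and Markov's inequality, it fails with probability at most $CJ^{-3/2}$. From now on, condition on $I_0$ and assume $\mathcal E$. Then
$$|\hat T-M|_A\le\tfrac1{12},\qquad \tfrac12A\preceq\hat A\preceq2A .$$
Because $0<c-1\le1$, the Löwner–Heinz inequality gives $\frac12A^{c-1}\preceq\hat A^{c-1}\preceq2A^{c-1}$. Since $Q_k^{-1}=A^{1-c}+\xi_k^{-c}A$, and likewise for $\hat Q_k$, it follows that
$$\tfrac12Q_k\preceq\hat Q_k\preceq2Q_k.\tag{7}$$

**Step 2: Ridge bounds.** Fix $k$, and abbreviate $\xi=\xi_k$, $p=p_k$, and $B=(\hat T+\xi)^{-1}$. Let $\eta$ be a spectral value of $\hat T$ and put $y=\eta+\tau$. Since $\xi\ge\tau$, we have $\eta+\xi\ge\max(y,\xi)$. Considering $y\le\xi$ and $y>\xi$ separately, and using $c\le2$,
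$$\frac{\max(\xi^2y^{c-1},\ \xi^cy)}{(\eta+\xi)^2}\le\min(y^{c-1},\xi^c/y)\le\frac{2y^{c-1}}{1+\xi^{-c}y^c}.$$
Together with Step 1, this gives, for all $v$,
$$\xi\|A^{(c-1)/2}Bv\|\le3\|v\|_k,\qquad\xi^{c/2}\|A^{1/2}Bv\|\le3\|v\|_k.\tag{8}$$

**Step 3: Noise and contraction.** Call a nonrandom set $F$ *admissible* if $|F|\le4^p$ and $\|v\|_k\le1$ for all $v\in F$. Apply Lemma 3 to the vectors $A^{1/2}Bv$, whose norms are at most $3\xi^{-c/2}$ by (8). Since $N\xi^c=p$,
$$\mathbb E\max_{v\in F}\|(\hat\gamma-h_0M)Bv\|\le C,\qquad\mathbb E\max_{v\in F}\|(\hat M_j-M)Bv\|\le Cj\min\{1,(p\tau)^{-1/2}\}.\tag{9}$$

By (6), $\|\cdot\|_k\le(p/N)^\alpha\|\cdot\|$. Also $\min\{1,(p\tau)^{-1/2}\}\le(p\tau)^{-\alpha}$. Hence, for $C_0$ large,
$$\mathbb E\max_{v\in F}\|(\hat M_j-M)Bv\|_k\le CJ(N\tau)^{-\alpha}\le\tfrac14 .$$
By (6), Step 1, and (8), every $v\in F$ satisfies
$$\|(\hat T-M)Bv\|_k\le\|Q_k^{1/2}A^{1/2}\|\cdot|\hat T-M|_A\cdot\|A^{1/2}Bv\|\le\xi^{c/2}\cdot\tfrac1{12}\cdot3\xi^{-c/2}=\tfrac14 .$$
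Adding the two bounds,
$$\mathbb E\max_{v\in F}\|(\hat T-\hat M_j)Bv\|_k\le\tfrac12.\tag{10}$$

**Step 4: Recursion.** Let $\Delta_j$ be the value of $h-h_0$ after the update that uses fold $j$, and let $\Delta_{J+1}=-h_0$. Rearranging (3),
$$\Delta_j=\Delta_{j+1}(\hat T-\hat M_j)B+(\hat\gamma-h_0M)B-h_0(\hat M_j-M)B-\xi h_0B.\tag{11}$$
Define $a_j=\sup_F\mathbb E\max_{v\in F}\|\Delta_jv\|$, where the supremum is over admissible sets.

The operator $\Delta_{j+1}$ is independent of fold $j$. Given that fold, $\{(\hat T-\hat M_j)Bv:v\in F\}$ is a nonrandom set of at most $4^p$ vectors. By homogeneity and (10), the first term of (11) contributes at most $a_{j+1}/2$.

Since $\|h_0\|\le\sqrt2R$, the next two terms contribute at most $C(1+Rj)$ by (9). The last contributes at most $3R$ by (8). Therefore
$$a_j\le\tfrac12a_{j+1}+C(1+R)j .$$
Because $\xi^{-c}\le N$, we have $A^{c-1}\preceq(1+4N)Q_k$, and so $a_{J+1}\le R(1+4N)^{1/2}$. Iterating,
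$$a_1\le2^{-J}R(1+4N)^{1/2}+C(1+R)\sum_{j\ge1}j2^{1-j}\le C(1+R).\tag{12}$$

**Step 5: Chaining.** Since $\pi_0(t)=0$,
$$\hat\theta(t)-h_0\hat\psi_t=\sum_{k=1}^L(\hat h_k-h_0)\{\pi_k(t)-\pi_{k-1}(t)\}-h_0\{\hat\psi_t-\pi_L(t)\}.$$
The nets are fixed by the conditioning. Level $k$ has at most $|F_k||F_{k-1}|\le4^{p_k}$ distinct links. By (7) and $\hat Q_k\preceq2\hat Q_{k-1}$, each has $\|\cdot\|_k$ norm at most $2(\hat r_k+\hat r_{k-1})$. By (12), the expected supremum of the $k$-th summand is at most $C(1+R)(\hat r_k+\hat r_{k-1})$.

Because $\xi_L\ge1$, we have $A^{c-1}\preceq5Q_L$, so the final term is at most $CR\hat r_L$. Summing proves the second claim.

**Step 6: Radii.** Let $k\ge1$ and $\hat r_k>0$. The greedy points, together with one more chosen by the same rule, are pairwise at least $\hat r_k/2$ apart. Any cover of $\{\hat\psi_t\}$ by at most $2^{p_k}$ balls therefore has radius at least $\hat r_k/4$. By (6) and (7),
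$$\hat r_k\le4\sqrt2\,\big(e_k+\xi_k^{(c-1)/2}\varepsilon\big).$$
This also holds for $k=0$. Finally, $\xi_L\le2$ gives $\sum_{k\le L}\xi_k^{(c-1)/2}\le C/(c-1)$, which proves the first claim. ∎

For fixed $c$, the condition $(N\tau)^\alpha\ge C_0J$ holds for large $N$, because $N\tau\ge N^{1-1/c}$. Also $\|h_0(\hat\psi_t-\psi_t)\|\le\sqrt2R\varepsilon$. Conditioning on the pilots and applying Markov's inequality gives the following, uniformly over $h_0$ as in Proposition 2:
$$\delta^2=o_p(\tau)\quad\Longrightarrow\quad\sup_t\|\hat\theta(t)-h_0\psi_t\|=O_p(\Gamma+\varepsilon).\tag{13}$$

## Appendix C. Oracle inequality proof

In this appendix $N=m$ and $\tau=m^{-1/c}$, so $p_k=2^k$ and $\xi_k^c=2^k/m$. For $\sigma\in\{0,\tau\}$, define $Q_k(\sigma)$ and $e_k(\sigma)$ as in Appendix B.1, but with $A=T+\sigma$. The inequalities (6) remain true.

### C.1 Lower bound for the oracle

**Proposition 3.** Let $R_0=\min(R,1/10)$. For every design and $\sigma\in\{0,\tau\}$,
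$$\mathfrak R_m(\sigma)\ge\frac{R_0}{32}\max_{0\le k\le L}e_k(\sigma).$$

*Proof.* I suppress $\sigma$.

**Step 1: Hypotheses.** For $\|u\|\le1$, let $h=R_0Q_k^{1/2}u$. Then $h\in K_\sigma$ and $\|h\|_\infty<1$. By (6), $m\langle h,Th\rangle\le2^k/100$.

Using an independent uniform variable, generate potential outcomes $Y^{(d)}\in\{-1,1\}$ with mean $h(d,X,W)$ given $(U,S,W)$. The resulting law $\mathbb P_h$ has the given design, satisfies latent exchangeability, and has bridge $h$. Thus $(\mathbb P_h,h)\in\mathcal P_\sigma$.

Given $S$, the outcome is a sign with mean $\langle h,\mu(S)\rangle$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the law of the outcome sample satisfies
$$\mathrm{KL}(\mathbb P_h^m\,\|\,\mathbb P_0^m)\le m\langle h,Th\rangle\le2^k/100.\tag{14}$$
Let $k$ attain the maximum $e=\max_ke_k$, and assume $e>0$.

**Step 2: The case $k\le2$.** Here $e\le2e_0$. Choose $t$ with $\|\psi_t\|_0>e_0/2$, and apply Step 1 at level zero with $u=Q_0^{1/2}\psi_t/\|\psi_t\|_0$. The targets under $h$ and under $0$ differ at $t$ by more than $R_0e_0/2$. By (14) and Pinsker's inequality, the two laws are within $1/10$ in total variation. Hence $\mathfrak R_m\ge R_0e_0/4\ge R_0e/8$.

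**Step 3: The case $k\ge3$.** By the definition of $e_k$, there are $2^{2^k}$ representers that are pairwise more than $e/2$ apart in $\|\cdot\|_k$. Since $e_{k-1}\le e$ and $Q_k\preceq2Q_{k-1}$, all representers are covered by $2^{2^{k-1}}$ balls of $\|\cdot\|_k$ radius $2e$. One of these balls, with center $f$, contains $2^{2^{k-1}}$ of the separated representers. Call them $\psi_{t_i}$, and set
$$h_i=\frac{R_0}{2e}Q_k(\psi_{t_i}-f).$$
These have the form in Step 1. For $i\ne j$,
$$\langle h_i-h_j,\psi_{t_i}-\psi_{t_j}\rangle=\frac{R_0}{2e}\|\psi_{t_i}-\psi_{t_j}\|_k^2>\frac{R_0e}{8}.$$
The corresponding targets therefore differ by more than $R_0e/16$ at $t_i$ or at $t_j$. An estimator with sup norm error at most $R_0e/32$ identifies $i$. By (14) and Fano's inequality, the average probability of misidentification is at least
$$1-\frac{2^k/100+\log2}{2^{k-1}\log2}>\frac14 .\qquad∎$$

### C.2 Proof of Theorem 1

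By Lemma 4 and (4), $\delta^2=O_p(n^{-c_0/(c_0+1/b_0)})=o_p(\tau)$. Every $h_0\in K_\tau$ satisfies the source hypothesis of Proposition 2. By (13), the error is
$$O_p\Big(\log m\cdot\max_ke_k(\tau)+\varepsilon\Big).$$
Proposition 3 with $\sigma=\tau$ now gives part 1.

For part 2, it suffices to show that $\max_ke_k(\tau)=O(m^{-\rho})$. Let $\Pi$ be the spectral projection of $T$ onto $[0,\tau]$. On the range of $1-\Pi$ we have $Q_k(\tau)\preceq2Q_k(0)$. On the range of $\Pi$ we have $Q_k(\tau)\preceq2\tau^{c-1}$. Replacing each center $f$ by $(1-\Pi)f$ gives
$$e_k(\tau)\le\sqrt2\,e_k(0)+\sqrt2\,m^{-\alpha}\sup_t\|\Pi\psi_t\|.$$
The first term is $O(m^{-\rho})$ uniformly in $k$, by Proposition 3. If $\rho\le\alpha$, so is the second.

Suppose $\rho>\alpha$. Let $\tau_j=(2^jm)^{-1/c}$, and let $\Pi_j$ be the spectral projection of $T$ onto $(\tau_{j+1},\tau_j]$. At sample size $2^jm$, the operator $Q_0(0)$ is at least $\tau_j^{c-1}/4$ on the range of $\Pi_j$. Proposition 3 at that sample size yields
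$$\sup_t\|\Pi_j\psi_t\|\le C(2^jm)^{\alpha}\,\mathfrak R_{2^jm}(0)\le C(2^jm)^{\alpha-\rho}.$$
Because $\psi_t\perp\ker T$, we have $\Pi\psi_t=\sum_{j\ge0}\Pi_j\psi_t$. Summing the geometric series gives $m^{-\alpha}\sup_t\|\Pi\psi_t\|\le Cm^{-\rho}$, as required.

Finally, $\varepsilon=0$ for the bridge. By a second moment calculation, $\varepsilon=O_p(n^{-1/2})$ for $\theta_0^{ATE}$ and $\varepsilon=O_p(\tilde n^{-1/2})$ for $\theta_0^{DS}$. Since $Q_0(\tau)^{-1}=A^{1-c}+mA\preceq3m$, we have $e_0(\tau)\ge(3m)^{-1/2}\sup_t\|\psi_t\|$. This absorbs $\varepsilon$ in the stated cases. ∎

## Appendix D. Treatment effect rate proofs

### D.1 Proof of Theorem 2

Entropy exponents are preserved by bounded linear maps. They are also preserved by tensor products of bounded sets, as one sees by covering each factor with $2^{p/2}$ balls. By Assumption 3, $\mu_{xw}(d)$ and $\mu_{xw}(v)$ are bounded linear images of $\phi(d)$ and $\phi(v)$. Hence $\{\psi_t\}$ has exponent $\beta$ in every case.

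By (6), $e_0\le\tau^{(c-1)/2}$, and $e_k\le Cp_k^{-\beta}(p_k/N)^\alpha$ for $k\ge1$.

For a second bound, note that
$$\|v\|_k\le\|T^{(c-1)/2}v\|+\tau^{(c-1)/2}\|v\|.$$
An ellipsoid with semiaxes $O(j^{-a})$, $a>0$, has entropy exponent $a$ (Carl and Stephani, 1990, Section 1.3). So the unit ball of $\mathcal H$ has a net of at most $2^{p_k/2}$ of its own points, with radius $Cp_k^{-b(c-1)/2}$ in the seminorm $\|T^{(c-1)/2}\cdot\|$. Cover $\{\psi_t\}$ by $2^{p_k/2}$ balls of radius $Cp_k^{-\beta}$, and place a scaled copy of this net in each. Combining the two bounds,
$$e_k\le Cp_k^{-\beta}\min\big\{(p_k/N)^\alpha,\ p_k^{-b(c-1)/2}\big\}+Cp_k^{-\beta}\tau^{(c-1)/2}.$$

The $p_k\ge1$ form a geometric sequence. Sum the first term over $k$ in three cases.

- If $\beta>\alpha$, the sum is $O(N^{-\alpha})$.
- If $\beta=\alpha$, the sum is $O(N^{-\alpha}\log N)$.
- If $\beta<\alpha$, the terms increase geometrically up to $p_*=N^{1/(1+bc)}$ and decrease geometrically afterward. The sum is $O(p_*^{-\beta-b(c-1)/2})$.

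In each case the sum is $O(r_N(c,b,\beta))$. Therefore
$$\Gamma\le Cr_N(c,b,\beta)+C\tau^{(c-1)/2}\big(1+1\{\beta=0\}\log N\big).\tag{15}$$
When $\tau=N^{-1/c}$, the second term is $O(r_N(c,b,\beta))$. For $\beta=0$, this uses $b<\infty$.

Apply (13) and (15) first to the conditional embeddings in Algorithm 2. There the pilots are exact, and Assumption 3 gives the source hypothesis with $R=\|G_1\|$ or $R=\|G_2\|$. Thus $\varepsilon=O_p(r_n(c_1,b_1,\beta))$ for $\theta_0^{ATT}$ and $\varepsilon=O_p(r_n(c_2,b_2,\beta))$ for $\theta_0^{CATE}$. The other values of $\varepsilon$ were given in Appendix C.2.

Now apply (13) and (15) to the final step of Algorithm 2. Lemma 4 gives $\delta^2=o_p(\tau)$ for either choice of $\tau$ in the theorem, and the conclusions follow. ∎

### D.2 Proof of Proposition 1

A constant variable is given the kernel $1$.

**Part 1.** Let $X$ be constant and let $U=W$ be a uniform sign. Given $U$, let $D$ and $Z$ be independent signs with means $U/2$ and $\varrho U$, where $\varrho=m^{-1/(2c)}\le1/2$. Use indicator kernels. Overlap and completeness hold. The spaces are finite and the cell probabilities of $S$ are bounded below, so the first stage, decay, and entropy conditions hold uniformly in $m$.

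The operator $T$ has one $2\times2$ block for each $d$, namely $\sum_z\mathbb P(d,z)\,\mu_w(d,z)\otimes\mu_w(d,z)$. Since
$$\mathbb E[W\mid d,z]=\frac d2+\frac{3\varrho z/4}{1+\varrho dz/2},$$
this block has trace of order one and determinant of order $\varrho^2$. Its smaller eigenvalue is therefore of order $m^{-1/c}$, and the corresponding eigenvalue of $Q_0(0)$ is of order $m^{-2\alpha}$.

For $d=1$, the associated eigenvector tends to a unit vector orthogonal to $(3/4,1/4)$. Its inner product with $\mu_{xw}=(1/2,1/2)$ thus stays bounded away from zero. Hence $e_0(0)\gtrsim m^{-\alpha}$, and Proposition 3 applies.

**Part 2.** Let $U,X,Z,W$ be constant, and let $(\iota_j)$ be the standard basis of $\ell_2$. The treatment space is countable, with the discrete topology. It consists of:

- the points $\pm j^{-(b-1)/4}\iota_j$ for $j\ge1$, each with mass proportional to $j^{-(b+1)/2}$;
- the cubes $\mathcal C_l=\{2^{-l(\beta+1/2)}\sum_{2^l\le j<2^{l+1}}\pm\iota_j\}$ for $l\ge1$, each with total mass proportional to $2^{-lb}$, spread uniformly.

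Use the kernel $(1+\langle d,d'\rangle)/2$. By sign symmetry, $T=T_0$ is diagonal. Its eigenvalue is $1/2$ on constants and of order $j^{-b}$ on $\iota_j$. Assumption 3 holds because $\mu_w$ is constant.

For $p\ge6$, take as centers the origin, the axis points with $j\le2^{p/2}$, and the cubes with $2^l\le p/2$. There are at most $2^p$ centers, and every other point has norm at most $Cp^{-\beta}$. This verifies the entropy condition.

Choose $k\ge1$ with $2^k\asymp m^{1/(1+bc)}$, and set $l=k+4$. By the Varshamov–Gilbert bound, $\mathcal C_l$ contains at least $2^{2^l/8}>2^{2^k}$ points at mutual distance $\gtrsim2^{-k\beta}$. On their coordinates, $T$ is of order $2^{-kb}\asymp\xi_k$, so $Q_k(0)$ is of order $2^{-kb(c-1)}$. Therefore
$$e_k(0)\gtrsim2^{-k\{\beta+b(c-1)/2\}}\asymp r_m(c,b,\beta),$$
and Proposition 3 applies.

**Part 3.** Let $U,Z,W$ be constant and let $q=n^{-1/c_1}\le1/2$. Let $D\in\{-1,0,1\}$, with $\mathbb P(D=1)=\mathbb P(D=-1)=q/2$. Let $X$ be a sign with $\mathbb E[X\mid D]=aD$, where $a=0$ or $a=q^{(c_1-1)/2}/10$. Set $Y^{(d)}=X$, and use the kernels $(1+dd')/2$ and $(1+xx')/2$.

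Here $T_1=\operatorname{diag}(1,q)/2$ and $\mu_{xw}(d)=\operatorname{diag}(1,a)\phi(d)$, so $G_1$ is bounded uniformly in $n$. For $f=f_1+f_2x+f_3d+f_4dx$, restricting to $D=0$ shows that $f_1^2+f_2^2\le2\|T^{1/2}f\|^2$. Since $\langle1,f\rangle=4f_1$ and $\langle x,f\rangle=4f_2$, the functions $\mu_w=1$ and $h_0=x$ have uniformly bounded preimages under $T^{1/2}=T_0^{1/2}$. The remaining source conditions therefore hold for all $c,c_0\le2$, with $R$ an absolute constant.

Finally, $\theta_0^{ATT}(1,d')=a$, while the divergence between the two laws of all the data is at most $2nqa^2\le1/50$. The two point argument of Appendix C.1 gives the claim. For $\theta_0^{CATE}$, rename $D$ as $V$ and make the treatment constant. ∎

### D.3 Proof of Corollary 1

For $h\in\mathcal H$, let $\theta_h(d)=\langle h,\psi_d\rangle$. Then $\|\theta_h\|_{\mathcal H_{\mathcal D}}\le\|h\|$. By iterated expectations,
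$$\theta_h(D)=\mathbb E[\omega_0(S)h(D,X,W)\mid D]=\mathbb E[\omega_0(S)\langle h,\mu(S)\rangle\mid D].$$
Cauchy–Schwarz and the lower bound on the density give $\|\theta_h\|_{\mathbb L_2}\le C\|T^{1/2}h\|$.

The Gagliardo–Nirenberg inequality states that
$$\|\theta\|_\infty\le C\|\theta\|_{\mathbb L_2}^{1-\ell/(2\kappa)}\|\theta\|_{\mathcal H_{\mathcal D}}^{\ell/(2\kappa)}.$$
Apply it to $\theta_h$ with $h=Q_k^{1/2}u$ and $\|u\|\le1$. By (6),
$$e_k\le\sup_d\|\psi_d\|_k\le C\xi_k^{\frac c2-\frac{\ell}{4\kappa}}=C(2^k/m)^{\frac12-\frac\ell{4\kappa c}}.$$

By Sobolev embedding, $d\mapsto\phi(d)$ is Hölder continuous. Hence also $e_k\le C2^{-a2^k}$ for some $a>0$. Use the first bound when $a2^k\le\log_2m$ and the second otherwise, then sum and apply (13). ∎

## Appendix E. Tuning proof

*Proof of Theorem 3.* Here $N=m$. By Lemma 4, $\delta^2=O_p(n^{-1/2})=O_p(1/N)$. For every $c'\in\mathcal G$, the choice $\tau=N^{-1/c'}$ satisfies
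$$(N\tau)^{(c'-1)/(2c')}\ge\exp\{(\log N)^{1/2}/8\}.$$
With probability tending to one, the conditions of Proposition 2 on $\delta$ and $N$ therefore hold across the grid. Since $|\mathcal G|\le1+\log N$, all the events $\mathcal E$ also hold with probability tending to one.

Let $c_*$ be the largest grid point not exceeding $c$. Since $\|T\|\le1$, Assumption 4 implies the source hypothesis for every $c'\le c_*$, with the same $R$. By Markov's inequality and a union bound, with probability tending to one,
$$\sup_t\|\hat\theta_{c'}(t)-h_0\hat\psi_t\|\le w_{c'}\quad\text{for all grid points }c'\le c_*.$$
The thresholds $w_{c'}$ are nonincreasing in $c'$, so on this event $c_*$ passes the selection rule. Thus $\hat c\ge c_*$, and
$$\sup_t\|\hat\theta_{\hat c}(t)-h_0\hat\psi_t\|\le3w_{c_*}.$$

It remains to bound $w_{c_*}$. All grid points share the same $L$ and the same $p_k=2^k$. With exponent $c'$, the eigenvalue of $Q_k$ at an eigenvalue $\eta$ of $T$ is, up to absolute factors,
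$$\min\big\{\max(\eta,N^{-1/c'})^{c'-1},\ 2^k/(N\eta)\big\}.$$
This expression is nonincreasing in $c'$. Because $c-c_*\le1/\log N$, its value at $c_*$ is at most $\exp(1)$ times its value at $c$. Hence $\Gamma_{c'}\le C\Gamma_c$ for all $c'\ge c_*$.

The first claim of Proposition 2 now gives $w_{c_*}\le C\log^2N\,(\Gamma_c+\varepsilon)$. This is (13) with an additional factor $\log^2N$, so the argument of Appendix C.2 applies. The same proof covers the conditional embeddings, where $N=n$ and $\delta=0$. ∎
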